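\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bY}{\widehat{\boldsymbol{Y}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}

\begin{document}

\title{\textbf{Minimax estimation of the intra-cluster correlation in
stratified multinomial logistic regression: a $\log\log n$ threshold}}
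\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how many clusters per stratum are needed to estimate
the intra-cluster correlation coefficient of an overdispersed multinomial
logistic regression when every stratum has its own regression coefficients.
Only the first two moments of the counts are specified. With $n$ clusters in
all, $r$ in each stratum, and $k$ covariates, the minimax mean square error
for the least favourable design is shown to be of order
$n^{-1}+\exp(-e^{\Theta(r/k)})$ as soon as $r$ exceeds a multiple of
$k\log(2k)$. Hence, when $k$ is at most a power of $\log n$, the root-$n$ rate
requires, and is achieved with, a multiple of $\log\log n$ clusters per
covariate. A smaller multiple excludes every polynomial rate, and with
bounded $r/k$ no correction for degrees of freedom, nor any other method, is
consistent for all designs. The upper bound comes from a new estimator whose
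finite sample risk bound allows arbitrary covariates, unequal cluster sizes
and arbitrarily small cell probabilities.
\end{abstract}

\section{Introduction\label{sec1}}

Categorical responses collected in clusters usually vary more than the
multinomial distribution permits. For a response with $d+1$ categories and a
vector of covariates $\bx\in\mathbb{R}^{k}$, the multinomial logistic
regression model describes the category probabilities by
\begin{equation}
\pi_{s}(\bx,\bb)=\frac{\exp\{\bx^{T}\bb_{s}\}}
{\sum_{t=1}^{d+1}\exp\{\bx^{T}\bb_{t}\}},\quad s=1,...,d+1, \label{logit}
\end{equation}
with $\bb=(\bb_{1}^{T},...,\bb_{d}^{T})^{T}\in\mathbb{R}^{dk}$ and
$\bb_{d+1}=\boldsymbol{0}$. The extra variation in a cluster of $m$ units is
described by multiplying the multinomial covariance matrix by
$\nu=1+\rho^{2}(m-1)$, where $\rho^{2}$ is the intra-cluster correlation
coefficient. This model and the estimation of $\nu$ are treated, among others,
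in Altham (1976), Cohen (1976), Brier (1980), McCullagh and Nelder (1989),
Alonso-Revenga et al. (2017) and Afroz et al. (2020). For stratified samples,
Castilla, Mart\'{\i}n and Pardo (2016) compared two estimators of $\rho^{2}$,
one based on the method of moments and one on the linearization of Binder
(1983), and robust versions were given in Castilla et al. (2019). Wang (2011)
estimated a within-cluster correlation matrix with a diverging number of
covariates, of smaller order than the square root of the number of clusters.

Both estimators of Castilla, Mart\'{\i}n and Pardo (2016) are computed from
the residuals of one stratum, with no allowance for the fitted coefficients,
and in their example a stratum has three clusters. This suggests asking how
many clusters the regression really uses up. In a linear model the answer is
one per covariate: $k+1$ observations in each of many strata give a root-$n$
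estimator of the error variance, whatever the design, even though each
stratum has its own coefficients. The custom of dividing Pearson's statistic
by its residual degrees of freedom carries this count over to (\ref{logit}).

With $H$ strata of $r$ clusters this is an incidental parameter problem in
the sense of Neyman and Scott (1948). Exact conditioning (Andersen, 1970) and
functional differencing (Bonhomme, 2012) are of no help for generic
covariates, because the sufficient statistic then determines the whole
sample. Corrections of a fixed order, as in Waterman and Lindsay (1996), Hahn
and Newey (2004) and Bonhomme et al. (2024), need $r$ to grow as a power of
$H$. Closest to our approach, Dhaene and Weidner (2023) proposed moment
conditions that are only approximately free of the incidental parameters, and
Beyhum et al. (2026) obtained for average effects a bias that decreases
exponentially in $r$; see also Chernozhukov et al. (2013). An exponential
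bound on the bias gives the root-$n$ rate when $r$ is of order $\log H$. These
corrections start from a likelihood, which the overdispersed model does not
provide.

We shall prove that for $\rho^{2}$ the unavoidable error is \emph{doubly}
exponentially small in $r/k$, and no smaller, so that a covariate costs about
$\log\log n$ clusters, where $n=Hr$. To our knowledge, neither the upper nor
the lower bound was known. Section \ref{sec2} fixes the model and the
notation. In Section \ref{sec3} the new estimator is defined and its risk is
bounded. Section \ref{sec4} contains the lower bounds and the main result,
Theorem \ref{ThMain}. Two numerical examples are worked out in Section
\ref{sec5}, and Section \ref{sec6} describes what remains open.

\section{Overdispersed multinomial logistic regression with stratum-specific
coefficients\label{sec2}}

We shall consider $H$ strata, the $h$-th having $n_{h}$ clusters, and write
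$n=\sum_{h}n_{h}$. Cluster $i$ of stratum $h$ has $m_{hi}\geq2$ units, a fixed
vector of covariates $\bx_{hi}\in\mathbb{R}^{k}$ and a $(d+1)$-dimensional
vector of counts $\bY_{hi}$. Its probability vector $\bp_{hi}$ is given by
(\ref{logit}) with an unknown coefficient $\bb^{(h)}\in\mathbb{R}^{p}$, $p=dk$.
The vectors $\bY_{hi}$ are independent, and all that is assumed about their
distributions is
\begin{equation}
\E[\bY_{hi}]=m_{hi}\bp_{hi},\qquad
\V[\bY_{hi}]=m_{hi}\{1+\rho^{2}(m_{hi}-1)\}\boldsymbol{\Delta}(\bp_{hi}),
\label{model}
\end{equation}
where $\boldsymbol{\Delta}(\bp)=\mathrm{diag}(\bp)-\bp\bp^{T}$ and
$0\leq\rho^{2}\leq1$. A coefficient vector common to all clusters, or a
separate correlation for each stratum, is covered by applying the results
with $H=1$. Sampling weights will not be needed. Norms are Euclidean, and the
role of the sample size will be played by
\[
N=\sum_{h=1}^{H}N_{h},\qquad N_{h}=\sum_{i=1}^{n_{h}}(1-\|\bp_{hi}\|^{2}).
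\]

Examples of (\ref{model}) are obtained by dividing the units of a cluster at
random into blocks and giving each block, independently, one category drawn
from $\bp_{hi}$. Then $\rho^{2}$ is the probability that two distinct units
chosen at random share a block. The $m$-inflated distribution has a single
block with probability $\rho^{2}$, and singletons otherwise. In the
random-clumped distribution each unit joins a common block with probability
$\rho$. The Dirichlet-multinomial distribution has the blocks of the urn of
Blackwell and MacQueen (1973). We shall call these the three standard
distributions.

Choose one unit uniformly at random in each cluster, independently. Let
$\bA_{hi}$ be the unit vector indicating its category, and let
$\bB_{hi}=(\bY_{hi}-\bA_{hi})/(m_{hi}-1)$ be the vector of proportions among
the other units. By (\ref{model}), $\E[\bA_{hi}]=\bp_{hi}$ and
\[
\E[\bB_{hi}\bA_{hi}^{T}]
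=\frac{\E[\bY_{hi}\bY_{hi}^{T}-\mathrm{diag}(\bY_{hi})]}{m_{hi}(m_{hi}-1)}
=\rho^{2}\mathrm{diag}(\bp_{hi})+(1-\rho^{2})\bp_{hi}\bp_{hi}^{T},
\]
which is the distribution for pairs used by Cohen (1976) and Altham (1976).
Dividing column $s$ by $\pi_{his}$ gives
\begin{equation}
\bB_{hi}=\rho^{2}\bA_{hi}+(1-\rho^{2})\bp_{hi}+\be_{hi},\qquad
\E[\be_{hi}|\bA_{hi}]=\boldsymbol{0},\quad
\E[\|\be_{hi}\|^{2}|\bA_{hi}]\leq1, \label{reg}
\end{equation}
the last bound because $\|\bB_{hi}\|\leq1$. Thus $\rho^{2}$ is a slope, and it
can be estimated with an instrument that is correlated with $\bA_{hi}$ and has
mean nearly zero for every $\bb^{(h)}$.

Two known inequalities will be used. The first is due to Warren (1968), in
the form of Pollack and Roy (1993): $J\geq p$ real polynomials of degree at
most $L\geq1$ in $p$ variables produce at most
\begin{equation}
(8eLJ/p)^{p} \label{warren}
\end{equation}
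sign vectors in $\{-1,0,1\}^{J}$. In particular, for every $J\geq1$ there are
at most $(22LJ)^{p}$. The second follows from Hoeffding's lemma. If $\bxi$
stacks the vectors $\bA_{hi}-\bp_{hi}$ of any set of clusters, then for fixed
$\bv$
\begin{equation}
\E[\exp(\bv^{T}\bxi)]\leq\exp(\|\bv\|^{2}/4), \label{hoeff}
\end{equation}
since $\bv_{hi}^{T}\bA_{hi}$ lies in an interval of length at most
$\sqrt{2}\|\bv_{hi}\|$.

\section{Polynomial conditioning estimator: finite sample risk\label{sec3}}

In this Section $C,C_{0},C_{1}$ denote absolute constants, and $C$ may change
from line to line. We first consider one stratum and omit the index $h$. Let
$r$ be its number of clusters and $D=r(d+1)$. Stacking over clusters gives
vectors $\bA$, $\bB$, $\be$ and $\bp=\bp(\bb)$ in $\mathbb{R}^{D}$. Let
$\Omega$ be the set of the $(d+1)^{r}\leq2^{D}$ values of $\bA$, and let
$s_{i}(\ba)$ be the category that $\ba\in\Omega$ assigns to cluster $i$. With
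$\eta_{is}(\bb)=\bx_{i}^{T}\bb_{s}$, the distribution of $\bA$ is
\[
P_{\bb}(\ba)\propto\exp\Big\{\sum_{i=1}^{r}\eta_{i,s_{i}(\ba)}(\bb)\Big\}
=\exp\{\bb^{T}\bT(\ba)\},\qquad
\bT(\ba)=\sum_{i=1}^{r}\ba_{i}^{\ast}\otimes\bx_{i}\in\mathbb{R}^{p},
\]
where $\ba_{i}^{\ast}$ consists of the first $d$ components of $\ba_{i}$. This
holds whatever the value of $\rho^{2}$.

The instrument $\bA-\E[\bA|\bT]$ has mean zero, but it vanishes when $\bT$ is
one-to-one. Conditioning on a statistic that is only approximately
sufficient, an idea used for testing by Barber and Janson (2022), leaves a
bias. We shall reduce that bias by removing polynomials in $\bT$, in the
spirit of the projected scores of Waterman and Lindsay (1996). The point is
that degree $L$ divides the bias by $(L+1)!$, while it uses up only of the
order of $p\log(D+L)$ clusters.

Fix an integer $L\geq1$ and put $M=L+3D$. Given a partition of $\Omega$ into
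cells, on each cell we fit every coordinate of $\ba$ by a polynomial in
$\bT(\ba)$ of total degree at most $L$, by unweighted least squares over the
points of the cell. We denote by $\bF(\ba)$ the fitted vector and by
$\bZ(\ba)=\ba-\bF(\ba)$ the residual. No data are involved in this fit.

\begin{theorem}
\label{ThPart}There is a partition of $\Omega$ into at most $(D+L)^{Cp}$ cells,
depending only on $L$ and the covariates, such that for every
$\bb\in\mathbb{R}^{p}$:

\begin{enumerate}
\item[(a)] each cell is either negligible, meaning that $P_{\bb}(\ba)<e^{-M}$
for all its points, or regular, meaning that
$P_{\bb}(\ba)\leq eP_{\bb}(\ba^{\prime})$ for all its points $\ba,\ba^{\prime}$;

\item[(b)] $\|\bZ(\ba)\|^{2}\leq\min\{8\|\ba-\bp(\bb)\|^{2},\,2D\}$ for all
$\ba\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
The partition is obtained by four successive refinements.

\emph{Step 1.} For $\ba\in\Omega$ let
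$K(\ba)=\{\bb:P_{\bb}(\ba)\geq e^{-M}\}$, and consider the linear forms
$g_{is}(\bb)=\eta_{i,s_{i}(\ba)}(\bb)-\eta_{is}(\bb)$. On $K(\ba)$ we have
$\pi_{i,s_{i}(\ba)}\geq e^{-M}$, and so $g_{is}\geq-M$ for all $i,s$. Let
$I(\ba)$ be the set of pairs $(i,s)$ such that $g_{is}>2DM$ at some point of
$K(\ba)$. Choose one such point for each pair in $I(\ba)$ and let $\bb^{\ast}$
be their sum, or $\boldsymbol{0}$ if there are none. As there are at most $D$
terms, $g_{is}(\bb^{\ast})\geq-DM$ for all $(i,s)$, and
$g_{is}(\bb^{\ast})>DM$ for $(i,s)\in I(\ba)$. Therefore the set
\[
\mathcal{S}(\ba)=\{(i,s):\eta_{it}(\bb^{\ast})-\eta_{is}(\bb^{\ast})\leq DM
\text{ for all }t\}
\]
contains every pair $(i,s_{i}(\ba))$ and is disjoint from $I(\ba)$. It is
determined by the signs at $\bb^{\ast}$ of at most $D^{2}$ affine functions
that do not depend on $\ba$, so it takes at most $(22D^{2})^{p}$ values. We
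divide $\Omega$ into classes according to $\mathcal{S}(\ba)$.

Let $\bb\in K(\ba)$ and let $\ba^{\prime}$ be in the class of $\ba$. Then
$(i,s_{i}(\ba^{\prime}))\in\mathcal{S}(\ba)$, so that
$-M\leq g_{i,s_{i}(\ba^{\prime})}(\bb)\leq2DM$. Summing over $i$ and using
$2r\leq D$ gives $|\bb^{T}(\bT(\ba)-\bT(\ba^{\prime}))|\leq D^{2}M$. Hence, on
a class that is not negligible for $\bb$, any two values of $\bb^{T}\bT$
differ by at most $2D^{2}M$.

\emph{Step 2.} In each class fix a point $\ba^{0}$. The vectors
$\bT(\ba)-\bT(\ba^{0})$ span a space of dimension $q\leq\min(p,D)$. Choose
among them a basis $\bv_{1},...,\bv_{q}$ of maximal volume. By Cramer's rule,
$\bT(\ba)-\bT(\ba^{0})=\sum_{j}\gamma_{j}(\ba)\bv_{j}$ with
$|\gamma_{j}(\ba)|\leq1$. We divide the class according to the integers
$\lfloor2D^{3}M\gamma_{j}(\ba)\rfloor$, into at most $(4D^{3}M+1)^{p}$ parts.
If the class is not negligible for $\bb$, then $|\bb^{T}\bv_{j}|\leq2D^{2}M$,
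and two points in the same part satisfy
\[
|\bb^{T}(\bT(\ba)-\bT(\ba^{\prime}))|\leq q\,\frac{2D^{2}M}{2D^{3}M}\leq1.
\]
This gives (a), which is preserved by further refinements.

\emph{Step 3.} Let $\ba_{\bb}\in\Omega$ assign to each cluster its most
probable category under $\bb$, with ties broken by the smallest index. It is
a nearest point of $\Omega$ to $\bp(\bb)$, and it is determined by the signs
of the forms $\eta_{it}-\eta_{is}$. Hence
$\mathcal{M}=\{\ba_{\bb}:\bb\in\mathbb{R}^{p}\}$ has at most $(22D^{2})^{p}$
elements. Let $\boldsymbol{\mu}(\ba)$ be a nearest point of $\mathcal{M}$ to
$\ba$, and let $R(\ba)=\|\ba-\boldsymbol{\mu}(\ba)\|^{2}\in\{0,2,...,2r\}$. For
every $\bb$,
\begin{equation}
R(\ba)\leq\|\ba-\ba_{\bb}\|^{2}\leq\min\{4\|\ba-\bp(\bb)\|^{2},\,D\}.
\label{radius}
\end{equation}
We refine according to $(\boldsymbol{\mu}(\ba),R(\ba))$, which takes at most
$(22D^{2})^{p}D$ values.

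\emph{Step 4.} Let $\mathcal{C}$ be one of the sets obtained so far, with
values $\boldsymbol{\mu}$ and $R$. We make the least squares fit on
$\mathcal{C}$. As long as some point has squared residual norm greater than
$2R$, we remove it and fit again. Each removal lowers the residual sum of
squares by more than $2R$. The initial sum is at most $R|\mathcal{C}|$,
because the constant $\boldsymbol{\mu}$ is a possible fit. So fewer than half
of the points are removed, and none if $R=0$. The remaining points form a
cell on which $\|\bZ\|^{2}\leq2R$. Repeating the procedure on the removed
points exhausts $\mathcal{C}$ with at most $D$ cells, since
$|\mathcal{C}|\leq2^{D}$. Now (b) follows from (\ref{radius}), and the total
number of cells is at most
$(22D^{2})^{2p}(4D^{3}M+1)^{p}D^{2}\leq(D+L)^{Cp}$.
\end{proof}

\begin{definition}
\label{Def}For each stratum $h$, let $\bZ_{h}$ be the residual for the
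partition of Theorem \ref{ThPart}, evaluated at the observed $\bA_{h}$. The
polynomial conditioning estimator of degree $L$, $\widehat{\rho}_{L}^{2}$, is
the point of $[0,1]$ nearest to
\[
\frac{\sum_{h=1}^{H}\bZ_{h}^{T}\bB_{h}}{\sum_{h=1}^{H}\bZ_{h}^{T}\bA_{h}}
\]
when the denominator is positive, and is $0$ otherwise.
\end{definition}

The next result says that $\bZ$ is a valid instrument up to an error of order
$e^{-L}$, and that it keeps a fixed share of the variation of $\bA$. Part (c)
uses an offset exponential inequality of the kind familiar in least squares
theory; see for instance Liang et al. (2015).

\begin{theorem}
\label{ThInst}In stratum $h$, write $\bZ=\bZ(\bA)$ and $\bxi=\bA-\bp$. For all
covariates and all $\bb$:

\begin{enumerate}
\item[(a)] $\E[(\bZ^{T}\bp)^{2}]\leq eN_{h}+1$;

\item[(b)] $|\E[\bZ^{T}\bp]|\leq Ce^{-L}(1+\sqrt{N_{h}})$;

\item[(c)] there is a function $X$ of $\bA$ with
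$\E[e^{X}]\leq(D+L)^{C_{1}p}$ and
$\bZ^{T}\bxi\geq\frac{1}{2}\|\bxi\|^{2}-2-16X$.
\end{enumerate}
\end{theorem}

\begin{proof}
The negligible cells have total probability at most
$2^{D}e^{-M}\leq e^{-L-2D}$, and $|\bZ^{T}\bp|\leq\sqrt{2Dr}\leq D$. They
therefore contribute at most $e^{-L}$ to each of the expectations in (a) and
(b). All the other cells are regular.

On a regular cell $\mathcal{C}$, the function $\bZ(\ba)^{T}\bp$ is the least
squares residual of $\ba^{T}\bp$, by linearity. Comparing with the constant
fit $\|\bp\|^{2}$,
\[
\sum_{\ba\in\mathcal{C}}P_{\bb}(\ba)(\bZ(\ba)^{T}\bp)^{2}
\leq\Big(\max_{\mathcal{C}}P_{\bb}\Big)\sum_{\ba\in\mathcal{C}}((\ba-\bp)^{T}\bp)^{2}
\leq e\sum_{\ba\in\mathcal{C}}P_{\bb}(\ba)((\ba-\bp)^{T}\bp)^{2}.
\]
By independence, $\E[(\bxi^{T}\bp)^{2}]\leq\sum_{i}\E\|\bxi_{i}\|^{2}=N_{h}$,
and (a) follows.

For (b), fix $\ba^{0}$ in a regular cell $\mathcal{C}$. On it
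$P_{\bb}(\ba)=P_{\bb}(\ba^{0})e^{u(\ba)}$, with
$u(\ba)=\bb^{T}(\bT(\ba)-\bT(\ba^{0}))\in[-1,1]$. The function
$\sum_{j=0}^{L}u(\ba)^{j}/j!$ is a polynomial in $\bT(\ba)$ of degree at most
$L$, so it is orthogonal to $\bZ$ on $\mathcal{C}$. It differs from
$e^{u(\ba)}$ by at most $e^{u(\ba)+1}/(L+1)!$. Hence
\[
\Big|\sum_{\ba\in\mathcal{C}}P_{\bb}(\ba)\bZ(\ba)^{T}\bp\Big|
\leq\frac{e}{(L+1)!}\sum_{\ba\in\mathcal{C}}P_{\bb}(\ba)|\bZ(\ba)^{T}\bp|.
\]
We sum over the cells and use (a), the Cauchy-Schwarz inequality and
$1/(L+1)!\leq Ce^{-L}$.

For (c), let $\widetilde{\bF}$ be obtained by rounding each coordinate of
$\bF$ down to a multiple of $1/D$. The coordinates $F_{j}$ are bounded by
$1+\sqrt{2D}\leq2D$ in absolute value. So on each cell $\widetilde{\bF}$ is
determined by the signs of $F_{j}-l/D$, for $1\leq j\leq D$ and integers
$|l|\leq2D^{2}$. These are at most $5D^{3}$ polynomials of degree at most $L$
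in $\bT\in\mathbb{R}^{p}$. By Warren's bound, $\widetilde{\bF}$ takes at most
$(110LD^{3})^{p}$ values on a cell, and hence at most $(D+L)^{C_{1}p}$ values
on $\Omega$. Put
\[
\bv=\widetilde{\bF}(\bA)-\bp,\qquad
X=\frac{\bv^{T}\bxi}{16}-\frac{\|\bv\|^{2}}{1024}.
\]
Bounding $e^{X}$ by the sum of the same expression over all possible values
of $\bv$, and applying (\ref{hoeff}) to each $\bv/16$, we obtain
$\E[e^{X}]\leq(D+L)^{C_{1}p}$.

By Theorem \ref{ThPart}(b), $\|\bF-\bp\|=\|\bxi-\bZ\|\leq4\|\bxi\|$. Also
$\|\bF-\widetilde{\bF}\|^{2}\leq1/D\leq1/2$, so
$\|\bv\|^{2}\leq32\|\bxi\|^{2}+1$. The absolute values of the coordinates of
$\bxi$ add up to at most $2r\leq D$, so $|(\bF-\widetilde{\bF})^{T}\bxi|\leq1$.
Since $\bZ=\bxi-\bv-(\bF-\widetilde{\bF})$,
\[
\bZ^{T}\bxi\geq\|\bxi\|^{2}-16X-\frac{\|\bv\|^{2}}{64}-1
\geq\frac{1}{2}\|\bxi\|^{2}-2-16X.
\]
\end{proof}

We can now bound the risk. We write $D_{h}=n_{h}(d+1)$.

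\begin{theorem}
\label{ThRisk}There are absolute constants $C_{0}$ and $C$ such that, for all
covariates, cluster sizes, coefficients and distributions satisfying
(\ref{model}), and all $L\geq1$, the condition
\begin{equation}
N\geq C_{0}\,dk\sum_{h=1}^{H}\log(D_{h}+L) \label{cond}
\end{equation}
implies
\[
\E[(\widehat{\rho}_{L}^{2}-\rho^{2})^{2}]\leq C\left(\frac{1}{N}+e^{-2L}\right).
\]
In particular, if also $L\geq\log n$, the risk is at most $2C/N$.
\end{theorem}

\begin{proof}
Take $C_{0}=\max(32,512C_{1})$. Since $D_{h}+L\geq3$, we have $H\leq N/32$. Let
\[
S=\sum_{h}\bZ_{h}^{T}\bp_{h},\qquad W=\sum_{h}\bZ_{h}^{T}\bA_{h},\qquad
U=\sum_{h}\bZ_{h}^{T}(\bB_{h}-\rho^{2}\bA_{h}).
\]
The strata are independent, so Theorem \ref{ThInst}(a) and (b) give
\begin{equation}
\E[S^{2}]\leq eN+H+Ce^{-2L}(H+\sqrt{HN})^{2}\leq C(N+e^{-2L}N^{2}). \label{S2}
\end{equation}
By (\ref{reg}), $U=(1-\rho^{2})S+\sum_{h}\bZ_{h}^{T}\be_{h}$. Given all the
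$\bA_{hi}$, the vectors $\be_{hi}$ are independent and centred. Thus the last
sum has second moment at most $\sum_{h}\E\|\bZ_{h}\|^{2}\leq8N$, and
\begin{equation}
\E[U^{2}]\leq C(N+e^{-2L}N^{2}). \label{U2}
\end{equation}
By Theorem \ref{ThInst}(c),
\[
W=S+\sum_{h}\bZ_{h}^{T}\bxi_{h}
\geq S+\frac{1}{2}\sum_{h}\|\bxi_{h}\|^{2}-2H-16\sum_{h}X_{h}.
\]
Hence $W\geq N/16$ unless one of the events
\[
|S|>N/16,\qquad\sum_{h}\|\bxi_{h}\|^{2}<N/2,\qquad\sum_{h}X_{h}>N/256
\]
occurs. The first has probability at most $C(1/N+e^{-2L})$, by (\ref{S2}). The
variables $\|\bxi_{hi}\|^{2}$ are independent, lie in $[0,2]$ and have total
mean $N$, so the second has probability at most $8/N$, by Chebyshev's
inequality. By independence and (\ref{cond}),
$\E[\exp\sum_{h}X_{h}]\leq e^{N/512}$, so the third has probability at most
$e^{-N/512}\leq512/N$. Finally, $|\widehat{\rho}_{L}^{2}-\rho^{2}|$ is always at
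most $1$, and it is at most $16|U|/N$ when $W\geq N/16$. The result follows
from (\ref{U2}).
\end{proof}

\begin{remark}
Theorem \ref{ThRisk} requires no bound on the covariates or the coefficients
and no rank condition, and the maximum likelihood estimator need not exist.
The dependence on the selected units can be removed by taking the conditional
expectation of $\widehat{\rho}_{L}^{2}$ given the counts, which does not
increase the risk.
\end{remark}

\begin{remark}
Tests and confidence sets do not need the values of the constants. Let
$L\geq\log n$ and $U_{h}=\bZ_{h}^{T}(\bB_{h}-\rho^{2}\bA_{h})$. These variables
are independent, $|U_{h}|\leq2D_{h}$, and $\sum_{h}|\E[U_{h}]|\leq C$ by
Theorem \ref{ThInst}(b). Suppose that $\V[U]/\max_{h}D_{h}^{2}\rightarrow\infty$.
Then Lindeberg's condition holds, and $\sum_{h}U_{h}^{2}/\V[U]\rightarrow1$ in
probability by Chebyshev's inequality. Therefore
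$U/(\sum_{h}U_{h}^{2})^{1/2}$ converges in law to $\mathcal{N}(0,1)$.
\end{remark}

\section{Number of clusters per stratum: minimax risk\label{sec4}}

We shall first see that the term $1/N$ in Theorem \ref{ThRisk} cannot be
improved at any design or any value of the coefficients, even if the
coefficients are known.

\begin{theorem}
\label{ThLow1}Fix the covariates, the cluster sizes and the coefficients. For
every estimator of $\rho^{2}$ there are distributions satisfying
(\ref{model}) under which its mean square error is at least
$1/\{1024\max(N,1)\}$.
\end{theorem}

\begin{proof}
Let a cluster of size $m$ consist, with probability $\omega$, of two blocks of
sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and otherwise of one block.
Then $1-\rho^{2}=\omega c_{m}$, where
$c_{m}=2\lfloor m/2\rfloor\lceil m/2\rceil/\{m(m-1)\}\in[\frac{1}{2},1]$. We
compare $\rho^{2}=3/4$ with $\rho^{2}=3/4+\tau$, where
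$\tau=1/\{8\sqrt{\max(N,1)}\}$. In each cluster the corresponding values
satisfy $\omega\in[\frac{1}{4},\frac{1}{2}]$ and
$|\omega-\omega^{\prime}|\leq2\tau$. The counts are a function of the categories
of the two halves, whose joint distribution is
$(1-\omega)\mathrm{diag}(\bp)+\omega\bp\bp^{T}$. The chi-square divergence of
this distribution at $\omega^{\prime}$ from the one at $\omega$ is at most
\[
(\omega-\omega^{\prime})^{2}\Big\{\frac{1}{\omega}\sum_{s\neq t}\pi_{s}\pi_{t}
+\frac{1}{1-\omega}\sum_{s}\pi_{s}(1-\pi_{s})^{2}\Big\}
\leq24\tau^{2}(1-\|\bp\|^{2}).
\]
So the Kullback-Leibler divergence for the whole sample is at most
$24\tau^{2}N\leq3/8$, and by Pinsker's inequality the total variation distance
is less than $1/2$. By Le Cam's two-point bound, one of the two risks is at
least $\tau^{2}/16$.
\end{proof}

\bigskip

From now on $n_{h}=r$ and $m_{hi}=m$, so that $n=Hr$, and $c,C$ denote
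positive constants depending only on $d$ and $m$. The following theorem shows
that a small amount of overdispersion can be reproduced exactly by variation
of the coefficients between strata. It is a quantitative version, for our
model, of the linear independence argument used by Chamberlain (2010) for
binary panels.

\begin{theorem}
\label{ThLow2}Let $q=\lceil r/k\rceil$, $\Lambda=(m+1)^{dq}$ and
\[
\delta=\{qm^{2}(d+1)^{mq}(3\Lambda^{2})^{\Lambda}\}^{-1}.
\]
There are covariates, the same in all strata, with the following property.
For each standard distribution and each $\rho^{2}\leq\delta$, there are
finitely supported distributions $G_{0},G_{1}$ on $\mathbb{R}^{dk}$, under
which all linear predictors lie in $[0,1]$, such that for every $H$ these two
mechanisms give the data the same distribution:

\begin{enumerate}
\item[(i)] the $\bb^{(h)}$ are drawn independently from $G_{1}$, and the counts
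follow the standard distribution with correlation $\rho^{2}$;

\item[(ii)] the $\bb^{(h)}$ are drawn independently from $G_{0}$, and the counts
are multinomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first $q$ clusters and one covariate. With $b=m+1$, take
$x_{i}=b^{d(i-q)}$ and $\beta_{s}=\theta b^{s-1-d}$, $s=1,...,d$, where
$0\leq\theta\leq1$. Then $x_{i}\beta_{s}=\theta b^{d(i-1)+s-1}/\Lambda\in[0,1]$.
An array of counts $\by$ is determined by the integer
\[
t(\by)=\sum_{i=1}^{q}\sum_{s=1}^{d}y_{is}b^{d(i-1)+s-1}\in\{0,...,\Lambda-1\},
\]
whose digits in base $b$ are the counts. Its multinomial probability is
$\kappa(\by)e^{\theta t(\by)/\Lambda}/z(\theta)$, where $\kappa(\by)\geq1$ is a
product of multinomial coefficients and the normalizing constant satisfies
$z(\theta)\leq e(d+1)^{mq}$.

For $j=0,...,\Lambda-1$ let $u_{j}=1+j/\Lambda^{2}$ and
$\theta_{j}=\Lambda\log u_{j}\in[0,1]$. Denote by
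$P_{j}(\by)=\kappa(\by)u_{j}^{t(\by)}/z(\theta_{j})$ the multinomial
distribution at $\theta_{j}$, and by $Q_{j}$ the overdispersed one. In the
construction by blocks, the probability that some block is not a singleton is
at most $qm^{2}\rho^{2}/2$. Therefore
\[
f(\by)=\frac{1}{\Lambda}\sum_{j}\{Q_{j}(\by)-P_{j}(\by)\}
\quad\text{satisfies}\quad|f(\by)|\leq qm^{2}\delta/2.
\]
Let
$\ell_{j}(u)=\prod_{l\neq j}(u-u_{l})/(u_{j}-u_{l})=\sum_{t}\ell_{jt}u^{t}$ be
the Lagrange polynomials. Since $u_{l}<2$ and
$|u_{j}-u_{l}|\geq\Lambda^{-2}$, we have
$\sum_{t}|\ell_{jt}|\leq(3\Lambda^{2})^{\Lambda-1}$. Define
\[
w_{j}=z(\theta_{j})\sum_{\by}\ell_{j,t(\by)}\frac{f(\by)}{\kappa(\by)}.
\]
The identities $\sum_{j}u_{j}^{t}\ell_{j}(u)=u^{t}$, $0\leq t<\Lambda$, and the
injectivity of $t(\cdot)$ give $\sum_{j}w_{j}P_{j}=f$. Summing over $\by$ gives
$\sum_{j}w_{j}=0$. Moreover,
\[
|w_{j}|\leq e(d+1)^{mq}(3\Lambda^{2})^{\Lambda-1}\frac{qm^{2}\delta}{2}
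=\frac{e}{6\Lambda^{2}}<\frac{1}{\Lambda}.
\]
So the numbers $1/\Lambda+w_{j}$ form a probability vector, and
\[
\sum_{j}\frac{1}{\Lambda}Q_{j}=\sum_{j}\Big(\frac{1}{\Lambda}+w_{j}\Big)P_{j}.
\]

For $k$ covariates take $k$ such groups of $q$ clusters, with the $l$-th
covariate equal to zero outside the $l$-th group. Draw the $k$ values of
$\theta$ independently, and discard $kq-r$ clusters. Independence between
strata completes the proof.
\end{proof}

\begin{remark}
The special covariates serve only to make $\delta$ explicit. For almost every
$\bx_{1},...,\bx_{r}$, the map $\by\mapsto\sum_{i}\by_{i}^{\ast}\otimes\bx_{i}$
is one-to-one on arrays of counts. The multinomial probabilities of the
arrays are then linearly independent functions of $\bb$ on any open set. So
finitely many values of $\bb$ in that set give distributions $P_{j}$ forming
a basis of the functions of $\by$, and the argument above applies with some
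$\delta>0$. For almost every design, repeated over any number of strata, a
sufficiently small overdispersion is therefore undetectable.
\end{remark}

\begin{definition}
The minimax risk for the least favourable design is
\[
\mathcal{R}(H,r,k)=\sup_{\{\bx_{hi}\}}\ \inf_{\widehat{\rho}^{2}}\ \sup\
\E[(\widehat{\rho}^{2}-\rho^{2})^{2}],
\]
where the inner supremum is over all $\rho^{2}\in[0,1]$, all coefficients
with $N\geq n/4$, and all distributions satisfying (\ref{model}).
\end{definition}

Some restriction on $N$ is necessary, by Theorem \ref{ThLow1}. The one chosen
holds when all linear predictors lie in $[0,1]$, because then
$1-\|\bp_{hi}\|^{2}\geq1-\max_{s}\pi_{his}\geq1/(1+e)$.

\begin{theorem}
\label{ThMain}Fix $d\geq1$ and $m\geq2$, and write
$\mathcal{R}=\mathcal{R}(H,r,k)$.

\begin{enumerate}
\item[(a)] For all $H,r,k$,
\[
\mathcal{R}\geq c\left\{\frac{1}{n}+\exp\left(-e^{C\lceil r/k\rceil}\right)\right\}.
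\]

\item[(b)] If $r\geq Ck\log(2k)$, then
\[
\mathcal{R}\leq C\left\{\frac{1}{n}+\exp\left(-e^{cr/k}\right)\right\},
\]
and a polynomial conditioning estimator attains this bound for every design.

\item[(c)] Let $n\rightarrow\infty$ with $k\leq(\log n)^{\alpha}$ for a fixed
$\alpha$. There are positive constants $c^{\prime},C^{\prime}$, depending only
on $d,m,\alpha$, such that $\mathcal{R}$ is of exact order $1/n$ if
$r\geq C^{\prime}k\log\log n$, whereas $\mathcal{R}\geq n^{-o(1)}$ if
$r\leq c^{\prime}k\log\log n$.

\item[(d)] Along any sequence of $(H,r,k)$, $\mathcal{R}\rightarrow0$ if and
only if $r/k\rightarrow\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem \ref{ThLow1} with zero coefficients gives
$\mathcal{R}\geq1/(1024n)$. In Theorem \ref{ThLow2} with $\rho^{2}=\delta$, any
estimator has the same distribution under (i) and (ii). Its two Bayes risks
therefore add up to at least $\delta^{2}/2$, and $\mathcal{R}\geq\delta^{2}/4$.
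Finally, $2\log(1/\delta)\leq e^{Cq}$.

(b) Let $\gamma=r/(4C_{0}dk)$, so that $D=r(d+1)=4C_{0}d(d+1)k\gamma$. If the
constant in the hypothesis is large enough, then $e^{\gamma/2}\geq2k$ and
$e^{\gamma/2}\geq4C_{0}d(d+1)\gamma$, whence $D\leq e^{\gamma}/2$. Take
$L=\lfloor e^{\gamma}/2\rfloor$. Then
\[
C_{0}dkH\log(D+L)\leq C_{0}dkH\gamma=n/4\leq N,
\]
and Theorem \ref{ThRisk} applies, with $2L\geq e^{\gamma}/2\geq e^{\gamma/2}$.

(c) For large $C^{\prime}$ and $n$, the hypothesis of (b) holds and
$e^{cr/k}\geq\log n$. For small $c^{\prime}$,
$e^{C\lceil r/k\rceil}\leq e^{C}\sqrt{\log n}$. Both claims now follow from (a)
and (b).

(d) Necessity follows from (a). For sufficiency, regard the whole sample as
one regression with $\bar{p}=Hdk=o(n)$ parameters, and stack all the clusters.
We use a regression version of the analysis of variance of Light and Margolin
(1971),
\begin{equation}
1-\frac{\sum_{h,i}(1-\bA_{hi}^{T}\bB_{hi})}
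{\inf_{\bb^{\prime}}\|\bA-\bp(\bb^{\prime})\|^{2}}, \label{anova}
\end{equation}
truncated to $[0,1]$ and taken as $0$ if the denominator vanishes. The
numerator has mean $(1-\rho^{2})N$ and variance at most $n$. The denominator
equals $\|\bxi\|^{2}-\Gamma$, where $\|\bxi\|^{2}$ has mean $N$ and variance at
most $2n$, and
\[
\Gamma=\sup_{\bb^{\prime}}\{2\bv^{T}\bxi-\|\bv\|^{2}\}\geq0,\qquad
\bv=\bp(\bb^{\prime})-\bp.
\]
It suffices to show that $\E[\Gamma]=o(n)$ uniformly.

Let $J=\lceil n/\bar{p}\rceil+1$. Classify the vectors $\bb^{\prime}$ by the
signs of $\eta_{his}-\eta_{hit}-\log\{j/(J-j)\}$, for all $h,i,s,t$ and
$0<j<J$. By (\ref{warren}), once $\bar{p}\leq n$ there are at most
$\{8en(d+1)^{2}J/\bar{p}\}^{\bar{p}}$ classes. Let $\bp^{\prime}$ and
$\bp^{\prime\prime}$ be the probability vectors of one cluster under two
members of a class. Their ratios $\pi_{s}/(\pi_{s}+\pi_{t})$ differ by at most
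$1/J$, so
$|\pi_{s}^{\prime}\pi_{t}^{\prime\prime}-\pi_{s}^{\prime\prime}\pi_{t}^{\prime}|\leq1/J$.
Summing over $t$ gives $|\pi_{s}^{\prime}-\pi_{s}^{\prime\prime}|\leq(d+1)/J$.
Thus keeping one representative of each class changes $\Gamma$ by at most
$2n(d+1)^{2}/J$. For each representative,
$\E[\exp(2\bv^{T}\bxi-\|\bv\|^{2})]\leq1$ by (\ref{hoeff}). By Jensen's
inequality,
\[
\E[\Gamma]\leq\bar{p}\log\frac{8en(d+1)^{2}J}{\bar{p}}+\frac{2n(d+1)^{2}}{J}=o(n).
\]
As $N\geq n/4$, the estimator (\ref{anova}) is uniformly consistent. It is
bounded, so its risk tends to zero uniformly.
\end{proof}

\section{Numerical Examples\label{sec5}}

Our first example shows the size of the bias of the usual estimators. Let
$k=1$, $x_{hi}=1$, $r\geq2$ and $\rho^{2}=0$, with equal weights in each
stratum. The fitted probabilities $\widehat{\pi}_{s}$ are the pooled
proportions of the stratum. At this fit, the estimators of $\nu$ by Binder's
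method and by the method of moments in Castilla, Mart\'{\i}n and Pardo (2016)
both equal $X^{2}/(rd)$, where $X^{2}$ is Pearson's statistic. Given positive
category totals, each count is hypergeometric with variance
$m\widehat{\pi}_{s}(1-\widehat{\pi}_{s})(rm-m)/(rm-1)$. So $X^{2}$ has the
classical conditional mean $rd(rm-m)/(rm-1)$, and the conditional bias of the
estimator $(\widehat{\nu}-1)/(m-1)$ of $\rho^{2}$ is
\[
-\frac{1}{rm-1}\quad\text{with divisor }rd,\qquad
\frac{1}{(m-1)(rm-1)}\quad\text{with divisor }(r-1)d.
\]
For $r=3$ and $m=2$ these values are $-0.2$ and $0.2$, so the correction for
degrees of freedom only changes the sign. Averaging over strata does not
reduce either bias. For fixed $m$, they are $O(n^{-1/2})$ only if $r$ is at
least of order $H$, to be compared with $\log\log H$ in Theorem \ref{ThMain}.

Our second example illustrates the instrument, on a cell chosen by hand and
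coarser than those of Theorem \ref{ThPart}. Let $d=k=1$, $r=3$ and
$(x_{1},x_{2},x_{3})=(1,1.1,1.3)$. The statistic $T$ takes eight distinct
values, so exact conditioning leaves no information. Consider the cell of the
three outcomes $\ba^{j}$ in which only cluster $j$ shows the first category,
and keep only the three coordinates of that category. For $\beta=1$, the
conditional probabilities of these outcomes are $0.2894$, $0.3199$ and
$0.3907$. If only a constant is fitted, the conditional mean of the residual
has norm $0.073$. For $L=1$ the residual is
$\bZ(\ba^{j})=w_{j}\boldsymbol{w}/14$, with $\boldsymbol{w}=(2,-3,1)^{T}$, and
its conditional mean has norm
\[
\frac{2-3e^{0.1}+e^{0.3}}{\sqrt{14}\,(1+e^{0.1}+e^{0.3})}=0.0027.
\]
On three points a higher degree would leave no residual. In general $\Omega$
has exponentially many points, and Theorem \ref{ThInst}(c) shows that the
degree can be exponentially large as well.

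\section{Concluding remarks\label{sec6}}

In estimating the intra-cluster correlation coefficient, the cost of a
stratum-specific covariate is not a fixed number of clusters. For the least
favourable design, consistency requires the number of clusters per covariate
to diverge. The root-$n$ rate requires it to grow like $\log\log n$, and this
is enough when $k$ is at most a power of $\log n$.

The estimator of Definition \ref{Def} is intended to establish what is
attainable. Its constants have not been optimized, and its construction lists
the $(d+1)^{r}$ outcomes of a stratum. That number is a power of $\log n$ at
the threshold when $k$ is fixed, but it is prohibitive for large strata.

Two questions are left open. One is the constant in the double exponent. The
other is whether the condition $r\geq Ck\log(2k)$ can be removed from Theorem
\ref{ThMain}(b). For a single stratum, our results give the root-$n$ rate when
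$k\leq cn/\log n$ and exclude it when $k\geq Cn/\log\log n$, and they do not
decide the range in between.

\end{document}
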